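# A Short Convergence Proof for the Filtering-Ranking Perceptron

Claude

*Autonomous unpublished manuscript*

**Abstract.** This note gives a short proof of the convergence theorem of Carreras, Màrquez and Castro for the FR-Perceptron, which trains two word filters and a phrase ranker together. The proof rests on two facts. First, a perceptron never leaves a certain ball and advances in a fixed direction at each update, so its number of updates is at most a diameter divided by a margin. Second, any error that leaves the filters unchanged is an ordinary perceptron update of the ranker. No case analysis or earlier convergence result is needed, and the sample size disappears from the bounds. The stated constants are obtained when the filters are updated as standard perceptrons, which the original proof presupposes. If the filter corrections for a sentence are instead added simultaneously, as in the original pseudocode, the same proof gives the theorem with an extra factor of at most the sentence length. An example shows that the statement is then false without such a factor.

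**Keywords:** Online Learning, Perceptrons, Mistake Bounds, Partial Parsing

## 1. Introduction

A phrase recognizer can save much of its search effort by discarding implausible phrases before scoring the others. The FR-Perceptron of Carreras, Màrquez and Castro (2005), hereafter CMC, learns both layers at once. Their main theorem (Theorem 2) bounds its training errors when each layer is linearly separable. The difficulty is that the filters keep changing the search space of the ranker, and may remove the correct solution from it.

CMC proceed in three steps. They extend the analysis of Collins (2002) to a nonzero initial vector, bounding the weight norm from both sides and solving a quadratic inequality. They invoke Novikoff (1962) for the filters. Finally, they distinguish whether or not the filters admit the correct solution of every training sentence, and settle the negative case by using the cyclic order of training. We know of no other proof of the theorem.

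Two ideas from elsewhere lead to a shorter route. The first is to follow the distance from the weight vector to a multiple of a separator. It comes from the relaxation method (Agmon, 1954; Motzkin & Schoenberg, 1954) and from Ridgway's proof of perceptron convergence, presented by Block and Levin (1970) and recently generalized by Bauschke and Tung (2026). The second is that a structured perceptron only needs each update to be made against a wrong output scoring at least as high as the correct one. Huang, Fayong and Guo (2012) call this a *violation* and use it to analyze inexact search.

In this note we combine the two. Ridgway's argument sums the decreases of a squared distance. Our variant asks only that the distance never grow, and reads the bound of CMC directly from the diameter of a ball. This one lemma serves the filters and the ranker alike. We then observe that the feedback rule itself certifies a violation whenever it leaves the filters alone. What the filters do to other sentences is therefore irrelevant, and the case distinction, the cyclic order and the sample size all drop out.

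The statement in CMC also needs one repair. Novikoff's bound concerns corrections made one at a time, while their pseudocode adds several at once. Our proof covers both rules. For the first it gives all three claims of CMC with their constants. For the second it gives finite convergence and their second claim as stated, and the other two bounds with an extra factor that we show cannot be omitted.

Section 2 recalls the model. Section 3 describes the algorithm and proves the theorem, the whole proof being in subsection 3.3. Section 4 presents the counterexample, and section 5 concludes.

## 2. Phrase Recognition

### 2.1. Formalization

A sentence $x$ is a sequence of words $x_1,\dots,x_n$, and a *phrase* is a pair $(s,e)$ with $1\le s\le e\le n$. A *solution* is a set of phrases, any two of which are disjoint or nested. In *chunking* they must be disjoint. As in the theorem of CMC, there is a single phrase type.

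A training set consists of $m$ pairs $(x,y)$, where $y$ is the correct solution for $x$. We put $\mathrm{goldS}(x_j)=+1$ if a phrase of $y$ starts at word $j$, and $-1$ otherwise. The label $\mathrm{goldE}(x_j)$ does the same for ends.

### 2.2. The Model

Each word, in the context of its sentence, has a feature vector $\phi_{\rm w}(x_j)$. Each solution $z$ has a feature vector $\Phi(x,z)$, the sum of the vectors $\phi_{\rm p}$ of its phrases. The model consists of two filter vectors $\mathbf w_{\rm S},\mathbf w_{\rm E}$ and a score vector $\mathbf w$. A phrase $(s,e)$ *passes* if

$$\mathbf w_{\rm S}\cdot\phi_{\rm w}(x_s)>0\quad\text{and}\quad \mathbf w_{\rm E}\cdot\phi_{\rm w}(x_e)>0 .$$

The prediction $\hat y$ maximizes $\mathbf w\cdot\Phi(x,z)$ over the solutions $z$ all of whose phrases pass. Ties are broken arbitrarily.

## 3. Online Learning via Recognition Feedback

### 3.1. The FR-Perceptron Learning Algorithm

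The three vectors start at zero, and training pairs are visited repeatedly. CMC visit them cyclically, but we allow any order. A visit to $(x,y)$ is an *error* if $\hat y\ne y$. The feedback is determined from the vectors held at the start of the visit.

- **Type A.** If $(s,e)\in y\setminus\hat y$ and $\mathbf w_{\rm S}\cdot\phi_{\rm w}(x_s)\le0$, then $\mathbf w_{\rm S}$ receives the *correction* $+\phi_{\rm w}(x_s)$.
- **Type B.** If $(s,e)\in\hat y\setminus y$ and $\mathrm{goldS}(x_s)=-1$, then $\mathbf w_{\rm S}$ receives the correction $-\phi_{\rm w}(x_s)$.
- **Score.** The vector $\mathbf w$ gains the features of each phrase of $y\setminus\hat y$ that passes, and loses those of each phrase of $\hat y\setminus y$.

The vector $\mathbf w_{\rm E}$ is corrected in the same way at the words $x_e$. In one visit, a word contributes at most one correction to each filter. When all phrases of $y$ pass, the score update is

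$$\mathbf w:=\mathbf w+\Phi(x,y)-\Phi(x,\hat y).\tag{1}$$

If phrase features depend on the surrounding solution, we take (1) as the meaning of this update, as the analysis of CMC does (their subsection 3.3.1).

An error is an SE-LF *stage* if it produces a filter correction, and a SCORE-LF *stage* otherwise.

### 3.2. Discussion on the Filter Updates

Every correction $\mathbf f$ to a filter vector $\mathbf v$ satisfies $\mathbf v\cdot\mathbf f\le0$ at the start of the visit. For type A this is the stated condition. For type B it holds because predicted phrases pass. The corrections can be applied in two ways.

- *Sequentially.* Each correction is a separate *step*, taken if $\mathbf v\cdot\mathbf f\le0$ still holds for the current $\mathbf v$. This is the standard perceptron, to which Lemma 1 of CMC appeals.
- *Simultaneously.* The corrections to $\mathbf v$ are added together in a single step. This is what Figure 1 of CMC prescribes.

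Under either rule, every SE-LF stage contains a step, and a step adds to $\mathbf v$ one or more corrections with $\mathbf v\cdot\mathbf f\le0$. Let $b$ bound the number of corrections in a step. Thus $b=1$ for the sequential rule, and the greatest sentence length is a valid $b$ for the simultaneous rule.

### 3.3. Convergence Proof

We first treat a single vector, and then apply the result to both layers.

#### 3.3.1. *A Single Perceptron*

LEMMA 1. *Let $\mathbf u$ be a unit vector, $c\ge0$ and $\mu>0$. Suppose that a vector starts at $\mathbf v_0$ and takes $N$ steps $\mathbf v\mapsto\mathbf v+\mathbf d$, each satisfying*

$$\mathbf v\cdot\mathbf d\le0,\qquad \mathbf u\cdot\mathbf d\ge\mu,\qquad \|\mathbf d\|^2\le c\,\mathbf u\cdot\mathbf d .$$

*Then $N\le(c+2\|\mathbf v_0\|)/\mu$.*

*Proof.* No step increases the distance to the point $\mathbf o=\frac c2\mathbf u$, because

$$\|\mathbf v+\mathbf d-\mathbf o\|^2-\|\mathbf v-\mathbf o\|^2=2\,\mathbf v\cdot\mathbf d+\|\mathbf d\|^2-c\,\mathbf u\cdot\mathbf d\le0 .$$

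So the vector stays in the ball with center $\mathbf o$ and radius $\frac c2+\|\mathbf v_0\|$. It advances at least $N\mu$ in the direction $\mathbf u$, and this cannot exceed the diameter. □

#### 3.3.2. *Filtering and Scoring*

The hypotheses and constants are those of CMC.

DEFINITION 1. *A training set is separable with margin $\delta>0$ if some unit vector $\mathbf w^*$ satisfies*

$$\mathbf w^*\cdot\big(\Phi(x,y)-\Phi(x,z)\big)\ge\delta$$

*for every training pair $(x,y)$ and every solution $z\ne y$ for $x$. We write $R$ for a bound on the norms of these differences.*

DEFINITION 2. *A training set is Start-End separable with margin $\gamma>0$ if some unit vectors $\mathbf w^*_{\rm S},\mathbf w^*_{\rm E}$ satisfy*

$$\mathrm{goldS}(x_j)\,\mathbf w^*_{\rm S}\cdot\phi_{\rm w}(x_j)\ge\gamma,\qquad \mathrm{goldE}(x_j)\,\mathbf w^*_{\rm E}\cdot\phi_{\rm w}(x_j)\ge\gamma$$

*for every training word $x_j$. We write $R_{SE}$ for the largest $\|\phi_{\rm w}(x_j)\|$.*

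THEOREM 1. *On a training set that is separable with margin $\delta$ and Start-End separable with margin $\gamma$, the* FR-Perceptron *has the following properties.*

1. *There are at most $2bR_{SE}^2/\gamma^2$* SE-LF *stages.*

2. *If an* SE-LF *stage $l$ leaves the score vector at $\mathbf w_0^l$, then it is followed by at most*
$$\frac{R^2}{\delta^2}+\frac{2\|\mathbf w_0^l\|}{\delta}$$
*consecutive* SCORE-LF *stages.*

3. *The number of errors is finite and at most*
$$\frac{2bR_{SE}^2}{\gamma^2}\left(1+\frac{R^2}{\delta^2}+\frac{2\,\mathit{MAX}}{\delta}\right),$$
*where $\mathit{MAX}$ is the largest $\|\mathbf w_0^l\|$, or zero if there is no* SE-LF *stage.*

*Proof.* 1. Let a step add to $\mathbf w_{\rm S}$ the sum $\mathbf d$ of $k$ corrections, where $1\le k\le b$. Each correction has the form $\mathrm{goldS}(x_j)\phi_{\rm w}(x_j)$, so

$$\mathbf w_{\rm S}\cdot\mathbf d\le0,\qquad \mathbf w_{\rm S}^*\cdot\mathbf d\ge k\gamma\ge\gamma,\qquad \|\mathbf d\|^2\le k^2R_{SE}^2\le\frac{bR_{SE}^2}{\gamma}\,\mathbf w_{\rm S}^*\cdot\mathbf d .$$

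By Lemma 1 with $\mathbf v_0=\mathbf 0$, the vector $\mathbf w_{\rm S}$ takes at most $bR_{SE}^2/\gamma^2$ steps. The same holds for $\mathbf w_{\rm E}$, and every SE-LF stage contains a step.

2. At a SCORE-LF stage on $(x,y)$ all phrases of $y$ pass, since a phrase that did not would be missed and would produce a type-A correction. Hence $y$ competed in the maximization that chose $\hat y$, and by (1) the update is $\mathbf d=\Phi(x,y)-\Phi(x,\hat y)$. Therefore

$$\mathbf w\cdot\mathbf d\le0,\qquad \mathbf w^*\cdot\mathbf d\ge\delta,\qquad \|\mathbf d\|^2\le R^2\le\frac{R^2}{\delta}\,\mathbf w^*\cdot\mathbf d ,$$

and Lemma 1 with $\mathbf v_0=\mathbf w_0^l$ gives the claim.

3. No phrase passes while the filters are zero, so the first error is an SE-LF stage. The errors thus fall into blocks, each made of one SE-LF stage and the SCORE-LF stages that follow it. Part 1 bounds the number of blocks, and part 2 bounds their lengths. □

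For $b=1$ this implies Theorem 2 of CMC, whose statement is obtained by replacing each term $R^2/\delta^2+2(\cdot)/\delta$ by its maximum with $m-1$. Part 2 and finite convergence do not involve $b$. With $q$ phrase types, the same proof applies to the concatenated score vector and the $2q$ filters, and $2b$ becomes $2qb$.

## 4. Simultaneous Updates: A Counterexample

A factor equal to the batch size is familiar from bounds for batch perceptrons (see, e.g., Musat & Boumal, 2026). This section, which plays no part in the proof above, shows that the simultaneous rule needs it.

PROPOSITION 1. *For every $n\ge3$ there is a chunking training set, consisting of one sentence of $n$ words, with $R=\delta=1$ and $R_{SE}^2/\gamma^2=10$, on which a run of the simultaneous rule has $n$* SE-LF *stages and $\mathit{MAX}=1$.*

*Proof.* Let $y=\{(1,n)\}$. Give the phrase $(1,n)$ the scalar feature $1$, and all other phrases the feature $0$. No other chunking solution contains $(1,n)$, so $R=\delta=1$. Let

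$$\phi_{\rm w}(x_1)=[1,0],\qquad \phi_{\rm w}(x_n)=[0,1],\qquad \phi_{\rm w}(x_j)=[1,1]\quad(1<j<n).$$

Then $R_{SE}^2=2$, and the vectors $\mathbf w_{\rm S}^*=[1,-2]/\sqrt5$ and $\mathbf w_{\rm E}^*=[-2,1]/\sqrt5$ give $\gamma=1/\sqrt5$. Throughout the following run, $\mathbf w_{\rm E}$ is $\mathbf w_{\rm S}$ with its coordinates exchanged.

*Visit 1.* Nothing passes. Type-A corrections give $\mathbf w_{\rm S}=[1,0]$, and $\mathbf w$ remains $0$.

*Visit 2.* The phrase $(1,n)$ passes, and so does $(j,j)$ for $1<j<n$. All scores are zero, so we may take $\hat y=\{(j,j):1<j<n\}$. The score update gives $\mathbf w=1$, and the $n-2$ type-B corrections give $\mathbf w_{\rm S}=[3-n,\,2-n]$.

*Visits $t=3,\dots,n$.* The visit begins with $\mathbf w_{\rm S}=[t-n,\,2-n]$. Neither coordinate is positive, so nothing passes. A type-A correction adds $[1,0]$, and $\mathbf w$ is unchanged.

After visit $n$ we have $\mathbf w_{\rm S}=[1,\,2-n]$. Only $(1,n)$ passes, its score is positive, and no further error occurs. □

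On this training set, parts 1 and 3 of Theorem 2 of CMC allow $20$ SE-LF stages and $20(1+3)=80$ errors. Both bounds fail for $n=81$. Since $b=n-2$ is valid for this run, any correct version must grow linearly with $b$.

Part 1 also fails regardless of how ties are broken. Take a sentence of $n$ words with features $[1,2]$, followed by a sentence of one word with features $[1,-2]$. Let every word be a correct one-word chunk, and let $\phi_{\rm p}$ be the indicator of one-word phrases. Then $\delta=\gamma=1$ and $2R_{SE}^2/\gamma^2=10$. Only type-A corrections occur, so after the first visit $\mathbf w_{\rm S}=\alpha[1,2]+\beta[1,-2]$, where $\alpha\ge n$ and $\beta$ counts the corrections from the second sentence. That sentence produces a correction whenever $5\beta\le3\alpha$, so cyclic training eventually has more than $3n/5$ SE-LF stages.

## 5. Conclusions

We have derived the convergence of the FR-Perceptron from one geometric lemma and one property of its feedback rule: if the filters are not corrected, they have admitted the correct solution of the current sentence. The argument holds for any order of presentation and removes the sample size from the bounds. It also accounts for the cost of adding filter corrections simultaneously.

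Two limitations of the original result remain. The total bound depends on the run through $\mathit{MAX}$, and both layers must be separable. We have not addressed the question, raised by CMC, of convergence when the filters are allowed one-sided errors.
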